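# On the minimization of Hölder continuous tame functions with polylogarithmically many comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract** On flat tame functions the proximal algorithm slows down to polynomial rates. We show that a much faster asymptotic rate is always attainable. In each dimension $n$ there is one deterministic algorithm, which only compares function values, with the following property. If $f$ is Hölder continuous and definable in some o-minimal structure near one of its global minimizers, then $f(x^k)-\min f\le\exp(-ck^{1/n})$ after $k$ comparisons, for all large $k$. The constant $c>0$ and the threshold on $k$ depend on $f$. No convexity, growth or nondegeneracy is assumed. With proximal steps of fixed size in place of comparisons, the same rate holds for every proper lower semicontinuous definable function that attains its minimum. For deterministic comparison algorithms we prove that the exponent $1/n$ is optimal when $n\le2$. We also prove that no deterministic algorithm using finitely many derivatives per call converges with order greater than one on all strongly convex tame functions of one variable.

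**Keywords** O-minimal structures · Kurdyka–Łojasiewicz inequality · proximal mapping · comparison oracle · rate of convergence

**Mathematics Subject Classification (2020)** 90C26 · 90C56 · 90C60 · 03C64

## 1 Introduction

Attouch and Bolte [1] proved that bounded proximal sequences of a nonsmooth function with the Łojasiewicz property converge to critical points. Their rates are governed by the Łojasiewicz exponent, and become polynomial when it exceeds $1/2$. They also announced an extension to *tame* functions, that is, functions definable in an o-minimal structure. It was carried out in [2], by means of the inequalities of [16, 3]. Since then tameness has been a standard explanation of why algorithms converge. Here we ask how fast it allows them to converge.

The question has a natural form in the decision model behind [1]. An agent explores alternatives and judges whether one is better than another, without having a formula for the utility function. How many such judgments are needed to come within $\varepsilon$ of the optimum, if the utility is known only to be tame and Lipschitz continuous?

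The estimates available for general tame or semialgebraic functions are polynomial in $1/\varepsilon$; see [14, 7]. Faster rates have required more structure:

- convexity [22, 13];
- matching upper and lower growth at the minimizer [21];
- quadratic growth with an active manifold [9], or quartic growth [8];
- sharpness with a known optimal value [6];
- a max-type representation with polynomial growth [12];
- a Puiseux expansion of a solution path [20, 15].

A general tame function has none of these properties. It may be infinitely flat, and its valleys may be curved, nonanalytic and thinner than any power of the distance to the minimizer.

Our main result (Theorem 1) is that $O(\log^n(1/\varepsilon))$ comparisons nevertheless suffice, as $\varepsilon\to0$, for every function that is tame and Hölder continuous near a global minimizer. The algorithm knows neither the o-minimal structure nor any constant attached to the function. Through the Moreau envelope, the result extends to all proper lower semicontinuous tame functions with a minimizer, when proximal steps are available (Theorem 2).

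Theorem 3 gives two lower bounds for deterministic algorithms. In the plane, comparisons cannot improve the exponent $2$, so they cannot give linear convergence on all Lipschitz tame functions. On the line, even derivatives of all finite orders cannot improve the exponent $1$. These lower bounds hold along a subsequence, and the hard function and its structure depend on the algorithm. We do not determine the optimal exponent for comparisons when $n\ge3$, nor for stronger oracles when $n\ge2$. All the results are asymptotic statements about information, and we make no claim of practical efficiency.

The proof eliminates one variable at a time, and it must overcome the following difficulty. The global minimizer on a line depends definably on the line, but it may hide in a well too narrow to be found. Bisection on the sign of the slope quickly finds some sign change, but the one it finds need not depend definably on the line, so tameness is lost at the next level. We single out a sign change that is both definable and computable with logarithmically many questions. It is the one that survives when short intervals of constant sign are absorbed by their neighbors. This rule is borrowed from models of one-dimensional coarsening [4]. We also use a stopping rule in the spirit of Lepskii [18], and Levin's way of running countably many programs at once [19].

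## 2 A definable bisection

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for the length of an interval, and vol for Lebesgue measure. The space $\mathbb R^0$ is a point of volume $1$.

An o-minimal structure on the real field is fixed until Section 4. We use the following standard facts, for which see [10].

- In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
- A definable set $A\subset\mathbb R^j$ is null if and only if it is nowhere dense, if and only if $\dim A<j$. Its boundary is always null, and $\dim(\bar A\setminus A)<\dim A$ if $A\neq\emptyset$.
- A definable map on an open set is $C^1$ on a dense open definable subset.

A property holds for *generic* $\omega$ if it holds outside a closed null definable set. Generic points can be chosen rational.

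Let $g>0$ be $C^1$ and definable on a bounded open set. Kurdyka's theorem [16] gives a positive increasing definable $C^1$ function $\Psi$ such that $\Psi'(g)|\nabla g|\ge1$ wherever $g$ is small. The function $s\Psi'(s)$ has a limit at $0^+$. This limit is $0$, because $\Psi$ is bounded below. Hence

$$g\le|\nabla g|\quad\text{wherever $g$ is small enough.}\tag{1}$$

**Definition 1** A definable family $(B_h)_{0<h<1}$ of subsets of a fixed bounded subset of $\mathbb R^j$ is *thin* if $\operatorname{vol}B_h=O(h^c)$ as $h\to0$, for some $c>0$.

Thinness is preserved by finite unions and by replacing $h$ with a positive rational power of $h$.

**Lemma 1** *(i) If $(B_h)$ is thin and $C>0$, the $Ch$-neighborhoods of the sets $B_h$ form a thin family.*

*(ii) Let $u$ be a bounded definable map on a bounded open set $\Omega$. For $x\in\Omega$ outside a thin family, $|x'-x|\le h$ implies $x'\in\Omega$ and $|u(x')-u(x)|\le\sqrt h$.*

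*(iii) If $(B_h)$ is thin in $\mathbb R^j\times\mathbb R^q$, then the slices $\{x:(x,\omega)\in B_h\}$ form a thin family for generic $\omega\in\mathbb R^q$.*

*Proof* Let $A$ range over a definable family of subsets of a bounded set. Thickening $A$ by $r\le1$ in one coordinate direction adds length $O(r)$ on each line in that direction, since the number of components is bounded. Doing this in each direction in turn gives

$$\operatorname{vol}\{x:d(x,A)\le r\}\le\operatorname{vol}A+O(r).\tag{2}$$

This proves (i).

For (ii), let $Z$ be a closed null definable subset of $\bar\Omega$, containing $\partial\Omega$, off which $u$ is $C^1$. The bound on the number of intervals of monotonicity shows that the partial derivatives of $u$ are integrable. Thus $Z\cup\{\|Du\|>h^{-1/2}\}$ is thin, and we take its $h$-neighborhood.

For (iii), let $r(\omega,h)\in[0,1]$ be the supremum of the radii, at most $1$, of balls contained in the slice, with $r=0$ if there is none. Then $\int r(\omega,h)^{j+1}d\omega=O(h^c)$. Fix a rational $0<c'<c/(j+1)$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\omega$ satisfies $r(\omega,h)\le h^{c'}$ for all small $h$ of the form $2^{-i}$. By o-minimality the inequality then holds for all small $h$. The set of such $\omega$ is definable and has full measure, so the property is generic. If $j\geq1$, the slice lies within distance $r(\omega,h)$ of its boundary, and (2) applies. If $j=0$, the slice is empty for small $h$. $\square$

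### 2.2 The surviving sign change

A *pattern* is a function $\sigma:\mathbb R\to\{-1,1\}$ with finitely many jumps, equal to $-1$ near $-\infty$ and to $1$ near $+\infty$. Values at finitely many points are disregarded. The jumps are called *breakpoints*, and the open intervals they delimit are called *gaps*.

Fix $w\in(1,2)$. A negative gap $I$ has weight $|I|$ and a positive gap has weight $w|I|$. Of two adjacent gaps, the *lighter* is the one of smaller weight, or the negative one in case of equality. A *lightest* gap in a collection is one of least weight, negative if possible.

A bounded gap is *removable* if it is lighter than both its neighbors. To remove it is to reverse its sign. This deletes its two endpoints and merges three gaps into one.

**Lemma 2** *(i) Every maximal sequence of removals leaves exactly one breakpoint. This point, the* survivor *$s_w(\sigma)$, does not depend on the order of the removals.*

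*(ii) If $T>0$ and $\sigma=-1$ on $(-\infty,0)\cup(T/4,T)$, then $s_w(\sigma)\ge T$.*

*Proof* A lightest bounded gap is removable, so the process stops only when one breakpoint is left. Two distinct removable gaps are not adjacent. Removing one leaves the other unchanged and can only lengthen its neighbors. The two removals can therefore be made in either order, with the same result. Induction on the number of breakpoints gives (i).

In (ii), consider at any stage the gap containing $(T/4,T)$. If it is bounded, its left neighbor lies in $[0,T/4]$ and has weight less than $T/2$. So this gap is never removed. $\square$

If the breakpoints are $z_1<\dots<z_K$, the index of the survivor depends only on the signs of the numbers

$$w|z_a-z_b|-|z_c-z_d|,\qquad a\ne b.\tag{3}$$

Hence the survivor of a definable family of patterns is a definable function of the parameters and of $w$.

Some breakpoints cannot be found quickly. The next result shows that those do not affect the survivor.

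**Proposition 1** *Let $\sigma$ have at most $K$ breakpoints, all in $\{0,\dots,N\}$, where $N\ge2$. Given $K$, $N$ and $w$, one can determine $s_w(\sigma)$ by asking for the sign of $O(K8^K\log N)$ cells $(i,i+1)$.*

*Proof* Put $\kappa=8^{-K}$. The signs of $(-1,0)$ and $(N,N+1)$ are known. A breakpoint is *found* when both adjacent cells are known. Apply the following rules as long as they produce new questions.

1. If two consecutive known cells have opposite signs and are not adjacent, find a breakpoint between them by bisection.
2. For each breakpoint $z$ found, ask for the cells whose closure contains a point $z\pm(1+\kappa)^i\in(0,N)$, $i\in\mathbb N$.

Each bisection finds a new breakpoint, so the number of questions is as stated.

Let $Z'$ be the final set of breakpoints found. It is the set of breakpoints of a pattern $\sigma'$ that agrees with $\sigma$ on all known cells. We prove that $s_w(\sigma)=s_w(\sigma')$.

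Call a gap of $\sigma$ *hidden* if $\sigma\ne\sigma'$ on it. A hidden gap $I$ contains no known cell, so $d(I,Z')\ge1$. The second rule then gives

$$|I|\le\kappa\,d(I,Z').\tag{4}$$

We claim the following. Suppose that $\sigma\neq\sigma'$ has all the points of $Z'$ among its breakpoints, and that its hidden gaps satisfy (4) with some $\kappa\le1/8$. Then one removal produces a pattern that still has these breakpoints and satisfies (4) with $8\kappa$. Fewer than $K$ removals are possible, so the claim shows that $\sigma$ reduces to $\sigma'$. Lemma 2 then concludes the proof.

Call a bounded gap *free* if neither endpoint is in $Z'$. Hidden gaps are free. Let $J$ be a lightest free gap.

Suppose that $J$ is hidden. Each neighbor is free, or unbounded, or has an endpoint in $Z'$. In the last case its length is at least $d(J,Z')\ge8|J|$. So $J$ is removable, and its removal leaves the other hidden gaps unchanged.

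Suppose that $J$ is not hidden. Then its two neighbors $I,I'$ are hidden, hence free. So $J$ is removable and $|J|\le2\min(|I|,|I'|)$. The merged gap $I''$ is hidden, and

$$|I''|\le2(|I|+|I'|)\le4\kappa\big(d(I'',Z')+|I''|\big).$$

Thus $|I''|\le8\kappa\,d(I'',Z')$, which proves the claim. $\square$

**Lemma 3** *For each $K$ there are $C,\delta_0>0$ with the following property. Let $\sigma$ have at most $K$ breakpoints and let $0<\delta<\delta_0$. For all $w\in(1,2)$ outside a set of measure at most $C\delta^{2^{-K}}$, we have*

$$|s_w(\tilde\sigma)-s_w(\sigma)|\le C\delta^{2^{-K}}$$

*for every pattern $\tilde\sigma$ with at most $K$ breakpoints that differs from $\sigma$ on a set of measure at most $\delta$.*

*Proof* There are fewer than $K$ bounded gaps. So for some $\eta=\delta^{2^{-i}}$ with $0\le i<K$, no gap of $\sigma$ has length in $(\eta,\sqrt\eta\,]$. Group the breakpoints into maximal clusters whose consecutive points are at distance at most $\eta$. Let $\hat\sigma$ be the pattern whose breakpoints are the first points of the clusters of odd cardinality. Its gaps are longer than $\sqrt\eta$, and it differs from $\tilde\sigma$ on a set of measure less than $m:=(K+1)\eta$.

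While $\tilde\sigma$ has a gap of length at most $2m$, remove a lightest bounded gap and replace $m$ by $5m$. The removed gap has length at most $4m$, so the measure of disagreement remains less than the current $m$. At the end $m\le m_*:=5^K(K+1)\eta$, and $2m_*<\sqrt\eta$ if $\delta_0$ is small.

Now all gaps of both patterns are longer than $2m$. Each breakpoint of one pattern is therefore at distance less than $m$ from exactly one breakpoint of the other. This matching preserves order and changes the numbers (3) by less than $6m_*$.

Exclude the $w$ for which one of the numbers (3), formed with $\hat\sigma$, has modulus at most $6m_*$. These $w$ form a set of measure at most $12K^4m_*/\sqrt\eta=O(\sqrt\eta)$, which does not depend on $\tilde\sigma$. For all other $w$ we have $|s_w(\tilde\sigma)-s_w(\hat\sigma)|\le m_*$. The same bound applies to $\tilde\sigma=\sigma$, and $\sqrt\eta\le\delta^{2^{-K}}$. $\square$

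## 3 Convergence analysis

### 3.1 Assumptions and examples

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. We assume:

$(\mathcal H_1)$ $f$ has a global minimizer $x^*$.

$(\mathcal H_2)$ On some open ball $\mathcal B$ centered at $x^*$, $f$ is finite, definable, and Hölder continuous with some exponent $\gamma>0$.

A *comparison* consists in submitting two points $x,x'$ and learning whether $f(x)$ is less than, equal to, or greater than $f(x')$.

**Example 1** (a) Continuous subanalytic functions are locally Hölder, so they satisfy $(\mathcal H_2)$. So do locally Lipschitz functions built from arithmetic operations, maxima, real powers, exponentials and logarithms, such as the usual training losses of neural networks.

(b) Let $f$ be Hölder and definable on a nonempty compact convex definable set, and let $\pi$ be the projection onto that set. Then $f\circ\pi$ satisfies both assumptions. This covers entropy terms on a simplex.

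(c) If $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz and definable and has a zero, both assumptions hold for $f=|F|$.

### 3.2 Accessible maps

We now assume $(\mathcal H_1)$ and $(\mathcal H_2)$. Comparisons do not see additive constants, so in the proofs we take $\min f=0$.

A *routine* is a finite deterministic program with rational constants. It computes with real numbers, may make comparisons, and halts on every input whatever the answers. There are countably many routines.

**Definition 2** Let $\Omega\subset\mathbb R^j$ be bounded, open and definable. A bounded definable map $u$ on $\Omega$ is *$d$-accessible* if there are a thin family $(B_h)$ and a routine with input $(x,h)$ such that:

(a) every run makes $O(\log^d(1/h))$ comparisons as $h\to0$;

(b) for all small $h$ and all $x\in\Omega\setminus B_h$, the run either returns a vector within $h$ of $u(x)$, or *wins*, which means that it submits a point where $f\le h$.

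Three observations will be used repeatedly.

(A1) It suffices to obtain (b) with $O(h^c)$, $c>0$, in place of $h$ in both alternatives. Indeed one can then run the routine with $h^m$, where $m$ is an integer and $mc>1$.

(A2) Inputs may be inexact. By Lemma 1 (i) and (ii), there is a thin family $(B'_h)$ with the following property. If $x\in\Omega\setminus B_h'$ and $|x'-x|\le h$, the run on $(x',h)$ wins or returns $u(x)$ within $2\sqrt h$.

(A3) If $u(x,\omega)$ is $d$-accessible on a product, then $u(\cdot,\omega)$ is $d$-accessible for generic rational $\omega$. This follows from Lemma 1 (iii).

**Lemma 4** *Let $z_-<z_+$ be rational and let $\sigma:\Omega'\times(z_-,z_+)\to\{-1,1\}$ be $d$-accessible. Extend each $\sigma(y,\cdot)$ to a pattern $\sigma_y$, by $-1$ on the left and $1$ on the right. For generic rational $w\in(1,2)$, the map $y\mapsto s_w(\sigma_y)$ is $(d+1)$-accessible. Its routine makes $O(\log(1/h))$ calls to the routine for $\sigma$, all with the same $y$ and the same accuracy, and no other comparison.*

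*Proof* Choose a rational $c>0$ with $\operatorname{vol}B_h=O(h^{2c})$. The $y$ for which the slice $B_h^y$ has length greater than $h^c$ form a thin family, and we discard them. Let $K$ bound the number of components of $B_h^y$ and of $\{z:\sigma(y,z)=1\}$.

Divide $(z_-,z_+)$ into equal cells of length $\delta\in(h^c,2h^c]$. Apply the algorithm of Proposition 1 with the bound $4K+1$, stopping it if it finds more breakpoints than that. When it asks for a cell, run the routine for $\sigma$ at the midpoint with accuracy $h$, and use the sign of the output. If one of these calls wins, we are done.

Otherwise the answers are those of a pattern $\tilde\sigma$, defined on each cell as follows. Its value is the sign of the output if the run at the midpoint would not win, and the true value of $\sigma$ at the midpoint if it would.

At most $K$ midpoints lie in $B_h^y$, and $\tilde\sigma$ agrees with $\sigma(y,\cdot)$ at all the others. Hence $\tilde\sigma$ has at most $4K+1$ breakpoints and differs from $\sigma_y$ on a set of measure at most $10Kh^c$. The algorithm therefore returns $s_w(\tilde\sigma)$.

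Apply Lemma 3 with these two bounds. The pairs $(y,w)$ for which its conclusion fails form a definable family, which is thin by Fubini's theorem. For the other pairs the error is bounded by a constant times a positive power of $h$. We conclude by (A1) and (A3). $\square$

A *chart of dimension $j$* is an $(n-j)$-accessible map $p:\Omega\to\mathbb R^n$, with $\Omega\subset\mathbb R^j$, together with a point $\bar x\in\Omega$ and constants $C,\alpha>0$ such that

$$|p(x)-x^*|\le C|x-\bar x|^\alpha\qquad(x\in\Omega).\tag{5}$$

A chart may be discontinuous away from $\bar x$, and the routine does not know $\bar x$. The identity of $\mathcal B$ is a chart of dimension $n$. A chart of dimension $0$ is the point $x^*$ itself.

**Proposition 2** *Suppose that there is a chart of dimension $j\ge1$. Then either there is a chart of dimension $j-1$, or some minimizer of $f$ in $\mathcal B$ is $(n-j)$-accessible as a map on $\mathbb R^0$.*

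*Proof* Put $d=n-j$. Shrink $\Omega$ so that $p(\Omega)$ is relatively compact in $\mathcal B$, and let $g=f\circ p$. Then $g\ge0$, and $g(x)\to g(\bar x)=0$ as $x\to\bar x$.

If $g$ vanishes on a nonempty open set, apply (A3) with all the variables regarded as parameters. This gives the second alternative.

Otherwise $g$ is positive and $C^1$ on a dense open definable set $U\subset\Omega$. By (1), after shrinking $\Omega$ we have $g\le|\nabla g|$ on $U$.

*Step 1: the sign of the slope is accessible.* For $v\in(-1,1)^{j-1}$ put $e=(v,1)$. Let $\sigma(x,v)=1$ if $x\in U$ and $\langle\nabla g(x),e\rangle>0$, and let $\sigma(x,v)=-1$ otherwise. Fix an integer $m>2/\gamma$. The routine computes $p(x)$ and $p(x+he)$ with accuracy $h^m$ and compares the two results.

Let $S_h$ be the set of pairs $(x,v)$ that satisfy one of the following conditions:

- $x\in\bar\Omega\setminus U$;
- $x$ lies on the boundary of $\{g\le\sqrt h\}$;
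- $x\in U$, $g(x)>\sqrt h$ and $|\langle\nabla g(x),e\rangle|\le h$.

The first two conditions define null sets. The third implies $|\langle\nabla g(x),e\rangle|\le\sqrt h\,|\nabla g(x)|$. For a given $x$, this confines $v$ to a set of volume $O(\sqrt h)$. So $(S_h)$ is thin.

Discard the $nh$-neighborhood of $S_h$. Discard also the pairs for which $x$ or $x+he$ lies in the exceptional set of $p$ at accuracy $h^m$. For the remaining pairs, suppose that neither call to $p$ wins.

If $g(x)\le\sqrt h$, the routine submits a point where $f=O(\sqrt h)$. If not, the segment $[x,x+he]$ lies in $U\cap\{g>\sqrt h\}$. On this segment $\langle\nabla g,e\rangle$ has constant sign and modulus greater than $h$. Thus

$$\sigma(x,v)\big(g(x+he)-g(x)\big)>h^2.$$

The errors in the two compared values are $O(h^{m\gamma})=o(h^2)$, so the comparison gives $\sigma(x,v)$. By (A1), $\sigma$ is $d$-accessible.

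*Step 2: in a generic direction the slope has the expected sign.* Put $G(v,s)=g(\bar x+s(v,1))$. We claim that every generic $v_0$ is the center of a ball $V$, of radius $\varepsilon>0$, such that

$$\bar x+s(v,1)\in U\quad\text{and}\quad\operatorname{sgn}(s)\,\partial_sG>|\nabla_vG|\qquad(v\in V,\ 0<|s|<\varepsilon).\tag{6}$$

Within $\{s\ne0\}$ and for small $|s|$, consider the set where the first condition fails, and the boundary of the set where the second holds. Both have dimension less than $j$. Their closures therefore meet $\{s=0\}$ in a set of dimension less than $j-1$. Hence, for generic $v_0$ and small $\varepsilon$, the first condition holds. Moreover, on each side of $s=0$ the second condition holds everywhere or nowhere.

Suppose that it holds nowhere on the side $s>0$. Take $0<s_0<\varepsilon$ and $0<\kappa<G(v_0,s_0)/s_0$. The function $G-\kappa s$ is continuous on the compact cone

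$$\{(v,s):s\ge0,\ |v-v_0|\le s_0-s\}.$$

It vanishes on the base and is positive at the vertex, so it attains its maximum at a point with $s>0$. From this point move in the direction $(\nabla_vG/|\nabla_vG|,-1)$, or in the direction $(0,-1)$ if $\nabla_vG=0$. We remain in the cone, and the derivative is $|\nabla_vG|-\partial_sG+\kappa>0$. This is a contradiction. The side $s<0$ is symmetric, so (6) is proved.

Fix a rational $v_0$ that is generic for (6) and for (A3). Use the coordinates $(y,z)\in\mathbb R^{j-1}\times\mathbb R$ defined by $x=(y+zv_0,z)$. This change preserves volume, and it preserves (5) up to the constant. Write $\bar x=(\bar y,\bar z)$ in these coordinates, and set $s=z-\bar z$. Then

$$g(y,z)=G\Big(v_0+\frac{y-\bar y}{s},s\Big),\qquad\partial_zg=\partial_sG-\frac{\langle\nabla_vG,y-\bar y\rangle}{s^2}.$$

So $\sigma=\operatorname{sgn}s$ whenever $|y-\bar y|\le s^2$ and $0<|s|<\varepsilon$.

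Choose rationals $z_-<\bar z<z_+$ close to $\bar z$, and then a small ball $\Omega'$ around $\bar y$. For $y\in\Omega'$, all the breakpoints of $\sigma_y$ lie within $|y-\bar y|^{1/2}$ of $\bar z$. Lemma 4 provides a $(d+1)$-accessible function $\zeta$ on $\Omega'$ with

$$|\zeta(y)-\bar z|\le|y-\bar y|^{1/2}.\tag{7}$$

We cannot take $p(y,\zeta(y))$ as the new chart, because $p$ may be discontinuous or inaccessible along the graph of $\zeta$. We shall approach the graph only as long as $p$ appears to settle down.

*Step 3: a stopping scale.* For $t_1$ and $\Omega'$ small, put

$$P_y(t)=p(y,\zeta(y)+t),\qquad0<t<t_1.$$

The map $(y,t)\mapsto(y,\zeta(y)+t)$ preserves volume. By (A2), $P$ is therefore $(d+1)$-accessible, using one call to $\zeta$ and one call to $p$. By (5) and (7),

$$|P_y(t)-x^*|\le C\big(|y-\bar y|^{1/2}+t\big)^\alpha.\tag{8}$$

Let $K$ be such that, for every $y$, at most $K$ points cut $(0,t_1)$ into open intervals on which all coordinates of $P_y$ are monotone. Put $M=4K+6$. For $0<t<2^{-M}t_1$ let

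$$D_y(t)=\max_{0\le i\le M}\|P_y(2^it)-P_y(t)\|_\infty,$$

and let $\mu_y(t)$ be the coordinatewise median of the $M+1$ points $P_y(2^it)$. Both $D$ and $\mu$ are $(d+1)$-accessible.

Fix a rational $\beta\in(0,\alpha)$ and a small rational $t_0>0$. Given $\omega\in(1,2)$, call $t\in(0,t_0)$ *calm* if $D_y(t)\le\omega t^\beta$. The triples $(y,t,\omega)$ with $|D_y(t)-\omega t^\beta|\le h$ form a thin family. So for a generic rational $\omega$, which we fix, the function equal to $1$ at calm points and to $-1$ elsewhere is $(d+1)$-accessible. Let $\tau(y)\in[0,t_0]$ be its survivor, as given by Lemma 4.

All the calls in Lemma 4 have the same $y$ and the same accuracy. We therefore compute $\zeta(y)$ once and store it. The routine for $\tau$ then consists of one call to $\zeta$ and $O(\log(1/h))$ calls to $p$. Thus $\tau$ is $(d+1)$-accessible.

If $t_0$ is small enough, (8) and $\beta<\alpha$ show that every $t\in(|y-\bar y|^{1/2},t_0)$ is calm. After shrinking $\Omega'$ we have

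$$\tau(y)\le|y-\bar y|^{1/2}<t_0/4.\tag{9}$$

*Step 4: the medians settle down above the stopping scale.* We claim that, with $C$ independent of $y$,

$$|\mu_y(t)-\mu_y(t')|\le C(t')^\beta\qquad(\tau(y)\le t\le t'\le t_0,\ t>0).\tag{10}$$

Let $\tau(y)<T\le t_0$. By Lemma 2 (ii) there is a calm point $r\in(T/4,T)$. Let $t\in[T/2,T]$. The points $2^it$ with $1\le i\le M-2$ lie in distinct intervals $[2^lr,2^{l+1}r)$ with $0\le l<M$. At most $2K$ of these intervals have a cut point in their closure. On the others, monotonicity gives

$$\|P_y(2^it)-P_y(r)\|_\infty\le D_y(r)\le2T^\beta.$$

This bound holds for at least $2K+4$ of the $4K+7$ points, so it holds for their median. Hence each coordinate of $\mu_y$ oscillates by at most $4T^\beta$ on $[T/2,T]$. Summing over the values $T=2^{-i}t'>t$ proves (10).

If $\tau(y)=0$, we define $\mu_y(0)$ as the limit of $\mu_y$ at $0^+$. Then (10) also holds for $t=0$.

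*Step 5: the new chart.* For $\omega'\in(1,2)$ put $q(y,\omega')=\mu_y(\omega'\tau(y))$. This map is definable. By (8) and (9),

$$|q(y,\omega')-x^*|\le C|y-\bar y|^{\alpha/2}.$$

Let $(B_h')$ be the family that (A2) associates with $\mu$. Choose a rational $c>0$ with $\operatorname{vol}B_h'=O(h^{2c})$, and set

$$t=\omega'\max\{\tau(y),h^c\}.$$

By a change of variable in $\omega'$, the pairs $(y,\omega')$ with $(y,t)\in B'_h$ have volume $O(h^c)$.

We compute $\tau(y)$ with accuracy $h/2$, which gives $t$ within $h$, and then call the routine for $\mu$. Outside a thin family, this wins or returns $\mu_y(t)$ within $2\sqrt h$. If $\tau(y)\ge h^c$, then $\mu_y(t)=q(y,\omega')$. Otherwise the two differ by $O(h^{c\beta})$, by (10).

By (A1) and (A3), $q(\cdot,\omega')$ is $(d+1)$-accessible for generic rational $\omega'$. It is a chart of dimension $j-1$. $\square$

### 3.3 Convergence results

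**Theorem 1 (Rate of convergence with comparisons)** *For each $n\ge1$ there is a deterministic algorithm, which has access to $f$ only through comparisons, with the following property. Let $f$ satisfy $(\mathcal H_1)$ and $(\mathcal H_2)$ for some o-minimal structure, and let $x^k$ be the point held by the algorithm after $k$ comparisons. Then there are $c>0$ and $k_0$, depending on $f$, such that*

$$f(x^k)-\min f\le\exp(-c\,k^{1/n})\qquad(k\ge k_0).$$

*Proof* Enumerate as $\Pi_1,\Pi_2,\dots$ the routines whose only input is $h$ and whose output is a point of $\mathbb R^n$. This list depends neither on $f$ nor on the structure.

The algorithm holds an incumbent point, initially $0$. Process $i$ runs $\Pi_i$ successively with $h=2^{-2^r}$, $r=1,2,\dots$. It compares every point submitted or returned by $\Pi_i$ with the incumbent, and keeps the better one. The $k$-th comparison is allotted to the process $i$ for which $k/2^{i-1}$ is an odd integer.

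Start from the identity chart and apply Proposition 2 at most $n$ times. We find that some minimizer in $\mathcal B$ is $n$-accessible, say by $\Pi_i$. A thin family in $\mathbb R^0$ is empty for small $h$. Thus, for large $r$, the $r$-th run of $\Pi_i$ submits or returns a point where $f=O(2^{-\min(\gamma,1)2^r})$.

The first $r$ runs of process $i$ cost $O(2^{rn})$ comparisons. This process receives at least $2^{-i}k-1$ of the first $k$ comparisons. After $k$ comparisons it has therefore completed a run with $2^r\ge c'k^{1/n}$, where $c'>0$ does not depend on $k$. The estimate follows. $\square$

**Remark 1** It is enough to list the routines built by the constructions of Section 3.2, with all choices of their rational parameters. The enumeration is then effective. The constants $c$ and $k_0$ cannot both be uniform in $f$, since the global minimum may lie in an arbitrarily narrow well.

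**Remark 2** Continuity cannot replace Hölder continuity. A comparison algorithm on the line has at most $3^k$ possible outputs after $k$ comparisons. Apply it to the continuous tame functions $f_a(x)=1/\log(e+1/|x-a|)$, with $f_a(a)=0$. By the Borel–Cantelli lemma, for almost every $a$ we eventually have $|x^k-a|\ge4^{-k}$. Hence $f_a(x^k)\ge1/(2k)$ for large $k$.

We now return to the setting of [1]. Fix $\lambda>0$. A *proximal step* at $z$ returns some point

$$u\in\operatorname{argmin}\Big\{f(\cdot)+\frac1{2\lambda}|\cdot-z|^2\Big\}$$

together with the value $f(u)$.

**Theorem 2 (Rate of convergence with proximal steps)** *For each $n$ and $\lambda$ there is a deterministic algorithm, which has access to $f$ only through proximal steps, with the following property. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, with a global minimizer $x^*$. Assume that near $(x^*,f(x^*))$ the graph of $f$ is definable in some o-minimal structure. Then there is $c>0$ such that the point $x^k$ held after $k$ proximal steps satisfies*

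$$f(x^k)-\min f\le\exp(-c\,k^{1/n})\qquad\text{for all large }k.$$

*Proof* Let

$$f_\lambda(z)=\min_u\Big\{f(u)+\frac1{2\lambda}|u-z|^2\Big\}.$$

The function $|z|^2/(2\lambda)-f_\lambda(z)$ is finite and convex, so $f_\lambda$ is locally Lipschitz. Also $\min f_\lambda=f_\lambda(x^*)=\min f$.

Every proximal point $u$ of $z$ satisfies

$$f(u)+\frac1{2\lambda}|u-z|^2\le f(x^*)+\frac1{2\lambda}|z-x^*|^2.$$

Hence $(u,f(u))\to(x^*,f(x^*))$ as $z\to x^*$, and so $f_\lambda$ is definable near $x^*$.

Apply Theorem 1 to $f_\lambda$. Each comparison costs two proximal steps. We hold the proximal point $u$ of the incumbent $z$, and it satisfies $f(u)\le f_\lambda(z)$. $\square$

**Remark 3** Theorem 2 applies to every proper lower semicontinuous subanalytic function with a minimizer, whatever its Łojasiewicz exponent. In particular it covers the constrained min-max problem of [1, Example 1 (b)].

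## 4 Lower bounds

In this section algorithms ask their questions in a cube. By Example 1 (b), Theorem 1 holds in this model too. We bound the values at the points submitted. This loses nothing, since an algorithm can submit its current estimate at every other call.

**Theorem 3 (Limits on the rate)** *(i) Consider a deterministic algorithm on $[-1,1]$ that obtains, at each call, the value of $f$ at a point and finitely many derivatives of its choice there. There is a function $f$, definable in an o-minimal structure, of class $C^2$ with $1\le f''\le3$, and $C^\infty$ off its minimizer, with the following property. For infinitely many $k$, every point $x$ of the first $k$ calls satisfies*

$$f(x)-\min f\ge\exp(-k\log^2k).$$

*(ii) Consider a deterministic comparison algorithm on $[-1,1]^2$. There is a Lipschitz function $f$, definable in an o-minimal structure, with the following property. For infinitely many $k$, every point $x$ of the first $k$ comparisons satisfies*

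$$f(x)-\min f\ge\exp(-\sqrt k\,\log^4k).$$

The proof perturbs the function without changing past answers, as in [5]. In (ii) the algorithm is forced to solve a new inner problem for each piece of outer information. A similar mechanism underlies the lower bound for Tarski fixed points in [11].

We first need a supply of tame functions. Let $(M_p)$ be a nondecreasing sequence with $M_0\ge1$, such that $(M_p/p!)$ is log-convex and $\sum_p M_{p-1}/M_p=\infty$. By [23], there is an o-minimal structure containing the restriction to $[-1,1]$ of every smooth function on $[-2,2]$ whose $p$-th derivative is bounded by $M_p$ for all $p$. By [24], the exponential function can be added to this structure.

For $\psi,\phi\in C^\infty([-2,2])$ put $m_p=\|\psi\|_{C^p}+\|\phi\|_{C^p}$ and $M_p=p!\prod_{l=0}^p(1+m_l)$. We see that $\psi|_{[-1,1]}$, $\phi|_{[-1,1]}$ and $\exp$ are definable in one o-minimal structure as soon as

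$$\Sigma(\psi,\phi):=\sum_{p\ge1}\frac1{p(1+m_p)}=\infty.\tag{11}$$

Polynomials satisfy (11), and the partial sums of $\Sigma$ are continuous in the $C^\infty$ topology. The o-minimality of generic smooth functions is known; see [17].

For $0<|s|<100$ put

$$\ell(s)=\log(100/|s|),\qquad\nu(s)=\frac{\operatorname{sgn}s}{\ell(s)},$$

and let $\nu(0)=0$. For $|s|\le3$ put $W(s)=\exp(-\ell(s)\log^2\ell(s))$, with $W(0)=0$. The function $W$ is Lipschitz and increases with $|s|$. Define

$$u_{a,\psi}(x)=(x-a)\exp\psi(\nu(x-a)).$$

The functions used in (i) and (ii) are, respectively,

$$f(x)=u_{a,\psi}(x)^2\qquad\text{and}\qquad f(x,y)=\max\{W(u_{a,\psi}(x)),\ |y-\phi(x)|\}.\tag{12}$$

We always keep $|a|\le1/2$ and $\|\psi\|_{C^2},\|\phi\|_{C^2}\le1/100$. Then $\frac12|x-a|\le|u_{a,\psi}(x)|\le2|x-a|$, and both functions in (12) are Lipschitz with minimum $0$.

Put $s=x-a$, $\mathcal D=s\,d/ds$ and $E=e^{2\psi(\nu(s))}$. Then $\mathcal D\nu=\nu|\nu|$, and the first function satisfies $f''=2E+3\mathcal DE+\mathcal D^2E$. So it is $C^2$, with $1\le f''\le3$.

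Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For a large integer $T$ put

$$\Lambda=\exp(\log^{3/2}T),\qquad r_i=\Lambda^{-T-i}.$$

For $d=(d_1,\dots,d_T)$ with $0\le d_i\le4r_i$, put $a_i=a+d_1+\dots+d_i$ and

$$u_d(x)=u_{a,\psi}\Big(x-\sum_{i=1}^Td_i\,\chi\Big(\frac{x-a_{i-1}}{r_{i-1}}\Big)\Big).$$

**Lemma 5** *Let $\psi$ be a polynomial and let $T$ be large.*

*(i) Let $0\le i\le T$. On the set $\{|x-a_i|\ge r_i\}$, the function $u_d$ does not depend on $d_{i+1},\dots,d_T$, and $|x-a_T|\ge r_i/2$.*

*(ii) We have $u_d=u_{a_T,\psi_d}$, where $\psi_d\to\psi$ in $C^\infty([-2,2])$ as $T\to\infty$, uniformly in $d$.*

*Proof* For $l>i$ we have $|a_l-a_i|\le8r_{i+1}$. Hence $|x-a_i|\ge r_i$ implies $|x-a_l|\ge r_i/2\ge r_l$. This proves (i).

For (ii), put $s=x-a_T$ and let $\chi_i$ denote the $i$-th cutoff in the definition of $u_d$. The argument of $u_{a,\psi}$ is $a+se^\eta$, where

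$$e^{\eta}=1+\sum_i\frac{d_i(1-\chi_i)}{s}.$$

The factor $1-\chi_i$ vanishes for $|s|\le r_{i-1}/4$ and equals $1$ for $|s|\ge2r_{i-1}$. So for each $p$, the operator $\mathcal D^p$ applied to the $i$-th term gives $O(1/\Lambda)$. It follows that $\mathcal D^p\eta=O(T/\Lambda)$.

Regard $\eta$ as a function of $\nu=\nu(s)\in[-2,2]$. It vanishes unless $|\nu|\ge T^{-2}$, and $d/d\nu=(\nu|\nu|)^{-1}\mathcal D$. Since $\Lambda$ grows faster than every power of $T$, we get $\eta\to0$ in $C^\infty$. It remains to take

$$\psi_d(\nu)=\eta+\psi\Big(\frac{\nu}{1-|\nu|\eta}\Big).\qquad\square$$

The lemma allows the following *move*. Given $d_1,\dots,d_{i-1}$ and a point $x$, choose $d_i\in\{0,4r_i\}$ so that $|x-a_i|\ge2r_i$. Then $u_d$ is determined on $[x-r_T,x+r_T]$, and $|u_d|\ge r_T/4$ there, whatever the later choices.

*Proof of Theorem 3* We proceed by stages. At the start of a stage we have parameters $(a,\psi,\phi)$ with $\psi,\phi$ polynomials. We also have a finite initial run of the algorithm on the function (12), in which no submitted point has first coordinate $a$.

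We show that an arbitrarily small change of the parameters, in $\mathbb R\times C^\infty([-2,2])^2$, has the following effects. It leaves $f$ unchanged near the points of this run. It yields an arbitrarily long run that satisfies the required inequality. In the longer run, again no submitted point has first coordinate equal to the new $a$.

Take $T$ so large that all the first coordinates submitted so far lie outside $[a-2r_0,a+2r_0]$.

*A stage in case (i).* Make a move at each of the next $T$ calls, and answer according to $u_d^2$. The new parameters are $(a_T,\psi_d,\phi)$. Let $k\ge T$ be the total number of calls. At all their points $f\ge r_T^2/16$. This exceeds $\exp(-k\log^2k)$ when $T$ is large.

*A stage in case (ii).* Put

$$k=\lfloor T^2/3\rfloor,\qquad\rho=r_T/2,\qquad A=\rho^{\log T},\qquad b=Ae^{-T}.$$

Let $\omega_i$ be independent random variables, uniform on $[-1,1]$, and put

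$$\xi(x)=A\sum_{|i|\le r_0/\rho+1}\omega_i\,\chi\Big(\frac{x-a}\rho-i\Big).$$

The function $\xi$ is supported in $[a-2r_0,a+2r_0]$. It tends to $0$ in $C^\infty$ as $T\to\infty$, uniformly in the $\omega_i$.

Call $(x,y)$ a *hit* if $|x-a|\le r_0$ and $|y-\phi(x)-\xi(x)|\le b$. For $|x-a|\le r_0$, one of the cutoffs equals $1$ at $x$, so $\xi(x)$ has density at most $1/(2A)$. The values of $\xi$ at points more than $r_T$ apart are independent. So $T$ given points, whose first coordinates are pairwise more than $r_T$ apart, are all hits with probability at most $e^{-T^2}$.

The decision tree of the first $k$ comparisons has at most $3^k$ branches, each involving at most $2k$ points. Since $3^k2^{2k}e^{-T^2}<1$, we can fix $\xi$ so that no branch contains $T$ such hits.

We answer according to

$$\max\{W(u_d(x)),\ |y-\phi(x)-\xi(x)|\},$$

choosing $d$ along the way. If $|x-a|\le r_0$, then for every $d$,

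$$W(u_d(x))\le W(4r_0)\le\exp(-T\log^{7/2}T)<b,$$

because $\log(1/b)=O(T\log^{5/2}T)$. Together with Lemma 5 (i), this shows that the value at a point which is not a hit does not depend on $d$.

When a hit is submitted, make a move at its first coordinate, unless this coordinate is within $r_T$ of one at which a move was already made in this stage. In both cases the value at the hit is then determined. By the choice of $\xi$, fewer than $T$ moves occur during the first $k$ comparisons. Choose the remaining $d_i$ so that $a_T$ differs from all the submitted first coordinates.

The new parameters are $(a_T,\psi_d,\phi+\xi)$. At every submitted point, for large $T$,

$$f\ge W(r_T/4)=\exp\big(-O(T\log^{7/2}T)\big)\ge\exp(-\sqrt k\,\log^4k).$$

*Passage to the limit.* Give $\mathbb R\times C^\infty([-2,2])^2$ a complete metric that defines its topology. Start from the zero parameters, the empty run, and a closed ball $V_0$ around zero on which the bounds stated after (12) hold.

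Suppose that the current parameters are the center of a closed ball $V_i$. Perform a stage that remains in the interior of $V_i$. Then keep the new $a$, and replace the two new functions by polynomials, still in the interior of $V_i$. Choose these polynomials with the same values, and the same derivatives up to the orders requested, at the finitely many points used by the run. This is possible by polynomial approximation followed by a small Hermite correction.

Let $V_{i+1}\subset V_i$ be a closed ball around the resulting parameters, of radius at most $2^{-i}$, on which $\Sigma>i$. Such a ball exists because polynomials satisfy (11).

The parameters converge to a point of $\bigcap_iV_i$. This point satisfies (11), so the corresponding function $f$ is definable in an o-minimal structure.

The value at a submitted point is positive and is never modified after its stage, so it is also the value of $f$. In case (i) the point therefore differs from the limiting $a$, and the requested derivatives pass to the limit as well. Hence the run of the algorithm on $f$ extends all the runs we have constructed, and the stated inequality holds at the end of every stage. $\square$

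**Remark 4** A function on the square can be regarded as a function on any cube of higher dimension. So the optimal power of $\log(1/\varepsilon)$ for deterministic comparison algorithms on Lipschitz tame functions is $1$ for $n=1$, is $2$ for $n=2$, and lies between $2$ and $n$ for $n\ge3$. We do not know whether it is bounded independently of $n$.

## References

1. Attouch, H., Bolte, J.: On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program. **116**, 5–16 (2009)
2. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. **35**, 438–457 (2010)
3. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007)
4. Bray, A.J., Derrida, B., Godrèche, C.: Non-trivial algebraic decay in a soluble model of coarsening. Europhys. Lett. **27**, 175–180 (1994)
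5. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
6. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
7. Chzhen, E., Schechtman, S.: On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060 (2026)
8. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791 (2024)
9. Davis, D., Jiang, L.: A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064 (2022)
10. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
11. Etessami, K., Papadimitriou, C., Rubinstein, A., Yannakakis, M.: Tarski's theorem, supermodular games, and the complexity of equilibria. In: Innovations in Theoretical Computer Science (2020)
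12. Gebken, B., Ulbrich, M.: Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236 (2026)
13. Jamieson, K., Nowak, R., Recht, B.: Query complexity of derivative-free optimization. In: Advances in Neural Information Processing Systems **25** (2012)
14. Josz, C.: Global convergence of the gradient method for functions definable in o-minimal structures. Math. Program. **202**, 355–383 (2023)
15. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
16. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
17. Le Gal, O.: A generic condition implying o-minimality for restricted $C^\infty$-functions. Ann. Fac. Sci. Toulouse Math. **19**, 479–492 (2010)
18. Lepskii, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35**, 454–466 (1991)
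19. Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. **9**, 265–266 (1973)
20. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numer. Math. **63**, 391–409 (1992)
21. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems **24** (2011)
22. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
23. Rolin, J.-P., Speissegger, P., Wilkie, A.J.: Quasianalytic Denjoy–Carleman classes and o-minimality. J. Amer. Math. Soc. **16**, 751–777 (2003)
24. Speissegger, P.: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. **508**, 189–211 (1999)
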